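\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A Comparison Proof of Ville's Inequality for Monotonic Lower Bounds and Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ville's inequality limits the chance that a supermartingale with a constant floor ever reaches a constant threshold. Koolen, P\'erez-Ortiz and Lardy found the tight bound for a falling floor and a rising threshold. Their proof applies Ville's inequality to a second supermartingale, whose coefficients depend on the entire future of both curves. We give a proof that needs neither this process nor Ville's inequality. Stopping at the first crossing bounds each survival probability from below in terms of the earlier ones. The extremal martingale satisfies the same relation with equality, so by induction its survival probabilities are the smallest possible.
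\end{abstract}

\end{frontmatter}

\section{Introduction}

Our subject is Ville's inequality with moving boundaries. Throughout, a \emph{supermartingale} is a sequence $(M_n)_{n\ge0}$ of integrable random variables, adapted to a filtration $(\F_n)_{n\ge0}$, with $\E[M_{n+1}\mid\F_n]\le M_n$ for all $n\ge0$. For boundaries that do not move, the basic result is due to \citet{ville}.

\begin{theorem}[Ville's Inequality]\label{thm:ville}
If $C>0$ and the supermartingale $(M_n)_{n\ge0}$ is non-negative, then
$\PP\{\exists n\ge0: M_n\ge C\}\le \E[M_0]/C$.
\end{theorem}

\paragraph{Generalisations}
\citet{kushner} obtained crossing bounds in product form for non-negative processes with an affine drift condition. \citet[Theorem~5]{cosner} prove such bounds by shifting and rescaling the process until Theorem~\ref{thm:ville} applies. \citet{kpl} allow any non-increasing floor $-f(n)$ and any non-decreasing threshold $g(n)$, and determine the largest possible crossing probability (Theorem~\ref{thm:main} below). They use it to obtain a finite-time law of the iterated logarithm.

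\paragraph{Our Question}
The only proof of the general theorem that we know of is the original one. It introduces the process
\begin{equation}\label{eq:K}
  K_n = 1-\frac{g(n)-M_n}{g(n)+f(n)}\,s(n),
  \qquad
  s(n)=\prod_{k=n+1}^\infty\frac{g(k)+f(k-1)}{g(k)+f(k)},
\end{equation}
proves a lemma saying that $K$ is a non-negative supermartingale, and applies Theorem~\ref{thm:ville} to $K$. The crux is to come up with~\eqref{eq:K}. Its authors regard this process as unintuitive, and they argue that a reduction of this kind must use future values of $f$ and $g$ \citep[Sections~2.2 and~5]{kpl}. Can we do without the reduction?

\paragraph{Borrowed Ideas}
The extremal \emph{floor-hugger} martingale in Section~\ref{sec:tight} is that of \citet{kpl}. Stopping at the first crossing is the textbook way to prove Theorem~\ref{thm:ville}. \citet[Section~2.1]{exact} carry out this step while keeping the contribution of the paths that have not crossed, which gives our inequality~\eqref{eq:key} for constant $f$ and $g$. The induction we use is the standard comparison argument behind the discrete Gr\"onwall lemma.

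\paragraph{Our contribution}
We observe that the crossing time of any admissible supermartingale can be compared directly with that of the floor-hugger. The upper bound then follows from one telescoping sum and an induction. The argument starts from the definition of a supermartingale, and it involves no manipulation of products or ratios.

\section{Main Result}

We prove the following result of \citet[Theorem~2.1]{kpl}.

\begin{theorem}\label{thm:main}
Let $f,g:\{0,1,\ldots\}\to\mathbb{R}$ be non-decreasing with $-f(0)<g(0)$, and let $m\in[-f(0),g(0)]$.\footnote{In part (b), the arXiv version prints the range of $m$ as $[-f(n),g(n)]$ with $n$ unspecified. We read this as $n=0$, the range in its part (a).}
\begin{enumerate}
\item[(a)] Every supermartingale $(M_n)_{n\ge0}$ with $\E[M_0]=m$ and $M_n\ge-f(n)$ for all $n\ge0$ satisfies
\begin{equation}\label{eq:result}
  \PP\{\exists n\ge0: M_n\ge g(n)\}
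  \le
  1-\frac{g(0)-m}{g(0)+f(0)}\prod_{n=1}^\infty\frac{g(n)+f(n-1)}{g(n)+f(n)}.
\end{equation}
\item[(b)] Some martingale meets the conditions of (a) and attains equality in~\eqref{eq:result}.
\end{enumerate}
\end{theorem}

The \emph{crossing time} of a process is the first $n\ge0$ at which its value is at least $g(n)$, or $\infty$ if there is none. Section~\ref{sec:tight} recalls the martingale for (b), and Section~\ref{sec:ubd} proves (a) by comparing crossing times.

\subsection{Proof of Tightness (Theorem~\ref{thm:main}(b)) by the Floor-Hugger}\label{sec:tight}

Put $f(-1)=-m$. For every $n\ge0$ the point $-f(n-1)$ lies in the interval $[-f(n),g(n)]$, which has positive length. It is therefore an average of the endpoints:
\begin{equation}\label{eq:r}
  -f(n-1)=-r_nf(n)+(1-r_n)g(n),
  \quad
  r_n=\frac{g(n)+f(n-1)}{g(n)+f(n)}\in[0,1].
\end{equation}
Start from $H_{-1}=m$. At each time $n\ge0$, if $H$ has not yet jumped, toss a fresh coin. With probability $r_n$ set $H_n=-f(n)$. Otherwise let $H$ jump to $g(n)$ and keep that value forever.

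Each $H_n$ takes finitely many values, all at least $-f(n)$. By~\eqref{eq:r}, $(H_n)_{n\ge0}$ is a martingale in its own filtration, with $\E[H_0]=m$. Its crossing time $\sigma$ is the time of the jump, so $\PP\{\sigma>n\}=r_0\cdots r_n$. Hence $\PP\{\sigma<\infty\}=1-\prod_{n\ge0}r_n$, which is the right-hand side of~\eqref{eq:result}. \qed

\subsection{Proof of Upper Bound (Theorem~\ref{thm:main}(a)) by Comparison}\label{sec:ubd}

Let $\tau$ be the crossing time of $M$, and write $D_n=g(n)-M_n$ for the gap to the threshold. The gap $D_n$ never exceeds $g(n)+f(n)$, and at the crossing it is at most zero. So, with $\tau\wedge n=\min\{\tau,n\}$,
\begin{equation}\label{eq:path}
  \bigl(g(n)+f(n)\bigr)\one\{\tau>n\}
  \ge D_{\tau\wedge n}
  = D_0+\sum_{k=0}^{n-1}(D_{k+1}-D_k)\one\{\tau>k\}.
\end{equation}
As $\{\tau>k\}\in\F_k$ and $\E[D_{k+1}-D_k\mid\F_k]\ge g(k+1)-g(k)$, taking expectations gives, for all $n\ge0$,
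\begin{equation}\label{eq:key}
  \bigl(g(n)+f(n)\bigr)\PP\{\tau>n\}
  \ge g(0)-m+\sum_{k=0}^{n-1}\bigl(g(k+1)-g(k)\bigr)\PP\{\tau>k\}.
\end{equation}
For $H$ and $\sigma$ in place of $M$ and $\tau$, both displays are equalities, because $H$ stays on the floor until it crosses, lands exactly on the threshold, and is a martingale.

In~\eqref{eq:key} the coefficient on the left is positive and those in the sum are non-negative. So if $\PP\{\tau>k\}\ge\PP\{\sigma>k\}$ for all $k<n$, which is vacuous for $n=0$, then
\begin{equation}\label{eq:dom}
  \PP\{\tau>n\}\ge\PP\{\sigma>n\}.
\end{equation}
By induction~\eqref{eq:dom} holds for every $n$. Letting $n\to\infty$ yields $\PP\{\tau<\infty\}\le\PP\{\sigma<\infty\}$, which is~\eqref{eq:result}. \qed

\section{A Finite-time Bound and Examples}

The proof of Theorem~\ref{thm:main} is now complete. To relate it to the older results, we write out~\eqref{eq:dom}.

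\begin{corollary}\label{cor:finite}
In the setting of Theorem~\ref{thm:main}(a), for every $N\ge0$,
\[
  \PP\{\exists n\le N: M_n\ge g(n)\}\le 1-r_0r_1\cdots r_N .
\]
The floor-hugger attains this bound for all $N$ simultaneously.
\end{corollary}

\begin{example}[Constant]
For $f=0$ and $g=C\ge m$, the sum in~\eqref{eq:key} vanishes. What remains is $C\,\PP\{\tau>n\}\ge C-m$. In this case Section~\ref{sec:ubd} reduces to the usual proof of Theorem~\ref{thm:ville}.
\end{example}

\begin{example}[Geometric]
Let $V_n\ge0$ be adapted and integrable, with $\E[V_{n+1}\mid\F_n]\le\alpha V_n+\varphi$ for constants $\alpha\in(0,1)$ and $\varphi\ge0$. Take a level $\lambda>0$ with $\E[V_0]\le\lambda$ and $\varphi\le(1-\alpha)\lambda$, and set
\[
  f(n)=\varphi\sum_{k=1}^n\alpha^{-k},
  \qquad
  g(n)=\alpha^{-n}\lambda-f(n),
  \qquad
  M_n=\alpha^{-n}V_n-f(n).
\]
Then $M$ is a supermartingale above $-f$. For $n\ge1$ we have $g(n)-g(n-1)=\alpha^{-n}((1-\alpha)\lambda-\varphi)\ge0$ and $r_n=1-\varphi/\lambda$. Corollary~\ref{cor:finite} therefore gives
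\[
  \PP\Bigl\{\max_{n\le N}V_n\ge\lambda\Bigr\}
  \le 1-\Bigl(1-\frac{\E[V_0]}{\lambda}\Bigr)\Bigl(1-\frac{\varphi}{\lambda}\Bigr)^N .
\]
This is Kushner's product bound \citep[compare][Equation~(14)]{cosner}.
\end{example}

\section{Discussion}

We obtained the generalised Ville inequality by showing that the floor-hugger has the stochastically smallest crossing time. We close by comparing this route with the original one.

\paragraph{What has become simpler?}
Both proofs construct the floor-hugger for part (b). For part (a), the original then needs the tail products $s(n)$ and their recurrence, the process~\eqref{eq:K}, the checks that it is non-negative and a supermartingale, and Ville's inequality. None of these appears in Section~\ref{sec:ubd}. Our stopping step is the one already contained in the proof of Ville's inequality, so the only extra cost of moving boundaries is the induction. The product in~\eqref{eq:result} is computed once, as the probability of a run of coin tosses.

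\paragraph{Are the hypotheses used differently?}
Yes. To make $K$ a supermartingale, the original proof uses the drift condition and the floor almost surely, at every step. Inequality~\eqref{eq:key} needs them only on average. Since its right-hand side equals $\E[g(\tau\wedge n)]-m$, it follows from
\[
  \E[M_{\tau\wedge n}]\le m
  \qquad\text{and}\qquad
  \E\bigl[(M_n+f(n))\one\{\tau>n\}\bigr]\ge0 .
\]
Thus~\eqref{eq:result} holds for every integrable process that satisfies these two conditions for all $n$, whether or not it is a supermartingale.

\paragraph{Why is the future of $f$ and $g$ not needed?}
Write~\eqref{eq:K} as $K_n=1-c_nD_n$ with $c_n=s(n)/(g(n)+f(n))$. From $s(n)=r_{n+1}s(n+1)$ we get
\[
  (c_n-c_{n+1})\bigl(g(n)+f(n)\bigr)=c_{n+1}\bigl(g(n+1)-g(n)\bigr)\ge0 .
\]
Now add up the inequalities~\eqref{eq:key}, with weight $c_n-c_{n+1}$ for $n<N$ and weight $c_N$ for $n=N$. The survival probabilities before time $N$ cancel, leaving $s(N)\,\PP\{\tau>N\}\ge r_0\,s(0)$. So the coefficients of $K$ supply multipliers that collapse the system~\eqref{eq:key} into a single inequality. Such multipliers are determined backwards in time, which explains their dependence on the future. Because the system is triangular and monotone, it can also be read forwards, and then the multipliers never have to be found.

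\end{document}
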